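# An Elementary Regret Analysis of Dynamic Pricing under a Parametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts prices to $T$ successive customers whose demand curve lies in a known parametric family. Broder and Rusmevichientong proved that the optimal worst-case regret is $\Theta(\sqrt T)$ in general, and $\Theta(\log T)$ when the family is well separated. We give a short, self-contained proof of all four bounds, for the same problem classes and policies. Its only probabilistic ingredient is that the demand noise in different periods is uncorrelated. The two lower bounds come from one application of the mean value theorem, with two choices of weights, and need neither a hypothesis test nor a prior. The two upper bounds come from one pathwise inequality and need no large deviation estimate. The proof also improves the constants in the lower bounds and removes a convexity assumption from the logarithmic upper bound.

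## 1. Introduction

A seller who does not know the demand for a product must learn it from sales. Each posted price therefore serves both to earn revenue and to produce data, and a price that is good for one purpose may be useless for the other. Two questions arise. How much revenue must the seller give up in order to learn, and which policies give up no more than that?

Broder and Rusmevichientong (2012), henceforth BR, answered both questions for parametric demand. If all the demand curves cross at a price that is optimal for one of them, the loss can be of order $\sqrt T$, and maximum likelihood estimation with scheduled exploration attains this order. If every price is informative, the order falls to $\log T$, and a greedy policy attains it. We show that these results follow from a variance computation and elementary calculus.

### 1.1 The Model

A *problem class* $\mathcal C=(\mathcal P,\mathcal Z,d)$ consists of a price interval $\mathcal P=[p_{min},p_{max}]\subset\mathbb R_+$, a compact convex parameter set $\mathcal Z\subset\mathbb R^n$, and a smooth function $d:\mathcal P\times\mathcal Z\to[0,1]$ that is non-increasing in the price. Two continuous derivatives will suffice. Under the parameter $\mathbf z$, a customer offered the price $p$ buys with probability $d(p;\mathbf z)$. The expected revenue is $r(p;\mathbf z)=p\,d(p;\mathbf z)$, and $p^*(\mathbf z)$ denotes its maximizer.

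Let $Y_t\in\{0,1\}$ indicate a sale in period $t$. A *policy* $\psi$ chooses prices $P_t=\psi_t(Y_1,\dots,Y_{t-1})\in\mathcal P$. A history $\mathbf y\in\{0,1\}^t$ thus determines the prices $p_1,\dots,p_t$, and has probability

$$Q_t^{\mathbf z}(\mathbf y)=\prod_{s=1}^t d(p_s;\mathbf z)^{y_s}\big(1-d(p_s;\mathbf z)\big)^{1-y_s}. \tag{1}$$

Every expectation $\mathbb E_{\mathbf z}$ below is a finite sum with these weights. Performance is measured by

$$\mathrm{Regret}(\mathbf z,\mathcal C,T,\psi)=\sum_{t=1}^T\mathbb E_{\mathbf z}\big[r(p^*(\mathbf z);\mathbf z)-r(P_t;\mathbf z)\big].$$

Each period contributes between $0$ and $p_{max}$. We write $\|\cdot\|$ for the Euclidean norm, and drop the boldface when the parameter is a scalar.

### 1.2 Literature Review

The first $\sqrt T$ lower bound for posted prices is due to Kleinberg and Leighton (2003). Two methods are now standard for parametric models. The first reduces pricing to a test between two parameters. BR bound the Kullback–Leibler divergence by the regret and then apply the Bretagnolle–Huber testing inequality, and Feng et al. (2024) adapt this route to discounted revenue. The second places a prior on the parameter and applies the van Trees inequality (Gill and Levit, 1995). BR obtain their logarithmic bound this way. Keskin and Zeevi (2014) obtain both rates from van Trees for linear demand, and Ziemann and Sandberg (2022) and Liu (2026) use it in adaptive control.

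We take the hard instances from BR, together with the insight that information about them must be paid for in regret. The Fisher information form of that insight appears in the van Trees literature just cited. Our way of using it goes back to Hodges and Lehmann (1951), and to a lemma that Chernoff (1956) credits to Rubin and Stein: an estimator whose bias is small throughout an interval must have a small bias derivative somewhere, and there the Cramér–Rao argument applies. We apply this idea to a weighted sum of all the prices. The weights produce a single parameter that is hard for the whole horizon, which is otherwise the role of the prior.

For the upper bounds, BR invoke an exponential tail inequality for maximum likelihood estimators (Borovkov, 1998, Theorem 36.3). They prove a second one for dependent samples, using Hellinger distances and convexity of the negative log-likelihood. We use older and lighter devices. Lemma 2.3 is a "basic inequality" in the sense of van de Geer (2000). Estimating the outcome probabilities first and the parameter second is classical for multinomial models (Birch, 1964). In pricing, Jia et al. (2023) do so under an assumed Lipschitz inverse. Bounding a random function by an integral of its derivative is the simplest Sobolev inequality, a familiar tool in likelihood theory (e.g., Yoshida, 2011). Lemma 2.1 is a standard perturbation argument (see Bonnans and Shapiro, 2000).

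### 1.3 Contributions and Organization

The rates, instances and policies are those of BR, and our contribution is the proof. It relies on none of the results cited above. The table lists what is replaced, using the theorem numbers of BR's September 2010 manuscript.

| Bound | In BR | Tools used there | Replacement |
|---|---|---|---|
| $\Omega(\sqrt T)$ | Theorem 3.1 | Divergence chain rule, Bernoulli divergence bound, testing inequality | Lemma 3.2 with weights $1$ |
| $\Omega(\log T)$ | Theorem 4.5 | Cosine prior, van Trees inequality | Lemma 3.2 with weights $1/t$ |
| $\mathcal O(\sqrt T)$ | Theorem 3.6 | Borovkov's tail inequality | Lemma 2.3 and compactness |
| $\mathcal O(\log T)$ | Theorem 4.8 | Hellinger bounds, likelihood ratio moments, convexity | Lemma 2.3 and one integration |

Among earlier lower-bound proofs, the one by van Trees is closest to ours. Written out in full, it contains the same differentiation and the same use of Cauchy–Schwarz as Lemma 3.2. It must also construct a prior that vanishes at the endpoints, integrate by parts, and compute the information of the prior. The mean value theorem replaces these three steps.

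Section 2 gives the assumptions and three short lemmas. Section 3 treats the general case and Section 4 the well-separated case. The appendices prove the three remaining lemmas.

## 2. Assumptions and Preliminaries

The Fisher information of one customer at the price $p$, and the log-odds of a sale, are

$$\mathbf I(p,\mathbf z)=\frac{\nabla_{\mathbf z}d(p;\mathbf z)\,\nabla_{\mathbf z}d(p;\mathbf z)^{\top}}{d(p;\mathbf z)(1-d(p;\mathbf z))}\qquad\text{and}\qquad\theta(p;\mathbf z)=\log\frac{d(p;\mathbf z)}{1-d(p;\mathbf z)}.$$

**Assumption 1** (Regularity). There are constants with $0<d_{min}\le d\le d_{max}<1$ on $\mathcal P\times\mathcal Z$. The maximizer $p^*(\mathbf z)\in\mathcal P$ is unique and is $L$-Lipschitz in $\mathbf z$.

**Assumption 2** (Exploration Prices). There are prices $\bar p_1,\dots,\bar p_k\in\mathcal P$ such that the map $D(\mathbf z)=(d(\bar p_j;\mathbf z))_{j=1}^k$ is injective on $\mathcal Z$, and $\sum_j\mathbf I(\bar p_j,\mathbf z)$ is positive definite for every $\mathbf z\in\mathcal Z$.

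These follow from BR's Assumptions 1 and 2, since injectivity of $D$ is the same as identifiability at the exploration prices. We set $v=d_{min}(1-d_{max})$, so that $x(1-x)\ge v$ on $[d_{min},d_{max}]$.

The first lemma converts estimation error into regret.

**Lemma 2.1** (Quadratic Loss). *Under Assumption 1, there is a constant $K$ such that for all $\mathbf z,\mathbf u\in\mathcal Z$,*

$$r(p^*(\mathbf z);\mathbf z)-r(p^*(\mathbf u);\mathbf z)\le K\|\mathbf z-\mathbf u\|^2 .$$

*Proof.* Let $f(p)=r(p;\mathbf z)-r(p;\mathbf u)$. Since $p^*(\mathbf u)$ maximizes $r(\cdot\,;\mathbf u)$, the left side is at most $f(p^*(\mathbf z))-f(p^*(\mathbf u))$. Now $|f'|\le\|\mathbf z-\mathbf u\|\max\|\nabla_{\mathbf z}\partial_pr\|$ and $|p^*(\mathbf z)-p^*(\mathbf u)|\le L\|\mathbf z-\mathbf u\|$. □

When the true parameter is $\mathbf z$, we call $\xi_s=Y_s-d(P_s;\mathbf z)$ the *noise* in period $s$. The next lemma contains all the probability that the four theorems require.

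**Lemma 2.2** (Variance Identity). *Fix any policy, and let each $G_s$ be a function of $Y_1,\dots,Y_{s-1}$. Then $\sum_{s\le t}\xi_sG_s$ has mean zero, and*

$$\mathbb E_{\mathbf z}\Big[\Big(\sum_{s\le t}\xi_sG_s\Big)^2\Big]=\sum_{s\le t}\mathbb E_{\mathbf z}\big[d(P_s;\mathbf z)(1-d(P_s;\mathbf z))\,G_s^2\big]\le\frac14\sum_{s\le t}\mathbb E_{\mathbf z}[G_s^2].$$

*Proof.* Given $Y_1,\dots,Y_{s-1}$, the noise $\xi_s$ has mean zero and variance $d(P_s;\mathbf z)(1-d(P_s;\mathbf z))$. Expand the square. Each cross term vanishes upon conditioning on the history before the later of its two periods. □

The last lemma says that a wrong parameter can fit the data as well as the true one only if the noise is large. It holds for every history.

**Lemma 2.3** (Likelihood Comparison). *Under Assumption 1, let $A$ be a finite set of periods. If the likelihood $\prod_{s\in A}d(P_s;\cdot)^{Y_s}(1-d(P_s;\cdot))^{1-Y_s}$ is at least as large at $\mathbf u$ as at $\mathbf z$, then*

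$$2\sum_{s\in A}\big(d(P_s;\mathbf u)-d(P_s;\mathbf z)\big)^2\le\sum_{s\in A}\xi_s\big(\theta(P_s;\mathbf u)-\theta(P_s;\mathbf z)\big).$$

*Proof.* Put $a=d(P_s;\mathbf z)$ and $b=d(P_s;\mathbf u)$. The contribution of period $s$ to the log-likelihood ratio is

$$\int_a^b\frac{Y_s-x}{x(1-x)}\,dx=\xi_s\int_a^b\frac{dx}{x(1-x)}-\int_a^b\frac{x-a}{x(1-x)}\,dx .$$

The first integral on the right equals $\theta(P_s;\mathbf u)-\theta(P_s;\mathbf z)$. The second is at least $2(b-a)^2$ for either order of $a$ and $b$, because $x(1-x)\le1/4$. By hypothesis, the contributions have a non-negative sum. □

## 3. The General Case

We prove the $\Omega(\sqrt T)$ bound in Section 3.1 and the $\mathcal O(\sqrt T)$ bound in Section 3.2. Together they identify the worst-case order of the optimal regret under Assumptions 1 and 2.

### 3.1 A Lower Bound for the General Case

**Theorem 3.1** (Square-Root Lower Bound). *Let $\mathcal C_{\mathsf{GenLB}}$ be the class with $\mathcal P=[3/4,5/4]$, $\mathcal Z=[1/3,1]$ and $d(p;z)=1/2+z-zp$. For every policy $\psi$ and every $T\ge1$, some $z\in\mathcal Z$ satisfies*

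$$\mathrm{Regret}(z,\mathcal C_{\mathsf{GenLB}},T,\psi)\ge\frac{\sqrt T}{12^3}.$$

BR state this with $48^3$ in the denominator. In this class $d\in[1/4,3/4]$, and direct calculation gives

$$p^*(z)=\frac12+\frac1{4z},\qquad r(p^*(z);z)-r(p;z)=z\,(p-p^*(z))^2,\qquad I(p,z)\le 9(p-1)^2. \tag{2}$$

Assumption 1 holds with $L=9/4$, and Assumption 2 holds with the single exploration price $3/4$.

The idea is as follows. If a policy has small regret for every $z$, then its expected prices follow $p^*(z)$ as $z$ varies, so somewhere they must move about as fast as $p^*$ does. But the policy sees $z$ only through the data, and the Fisher information limits how fast an expectation can move. To state this precisely, fix a policy and a horizon $T$, and for a scalar parameter define

$$\Delta=\max_{z\in\mathcal Z}\Big(\sum_{t=1}^T\mathbb E_z\big[(P_t-p^*(z))^2\big]\Big)^{1/2}\qquad\text{and}\qquad J_t(z)=\sum_{s=1}^t\mathbb E_z[I(P_s,z)].$$

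**Lemma 3.2** (Tracking the Optimal Price). *Suppose that Assumption 1 holds, $\mathcal Z\subset\mathbb R$, and $p^*$ is differentiable. For any weights $w_1,\dots,w_T\ge0$, every closed subinterval of $\mathcal Z$ of length $h>0$ contains a point $z$ at which*

$$\Big|\frac{dp^*}{dz}(z)\Big|\sum_{t=1}^Tw_t\ \le\ \Delta\left[\frac2h\Big(\sum_{t=1}^Tw_t^2\Big)^{1/2}+\Big(\sum_{t=1}^Tw_t^2J_t(z)\Big)^{1/2}\right].$$

The short proof is in Appendix A. We use the lemma next to $z=1/2$, where the optimal price is $1$ and carries no information.

*Proof of Theorem 3.1.* Let $h=\frac12T^{-1/4}$. On $[1/2,1/2+h]\subset\mathcal Z$ we have $1/4\le|dp^*/dz|\le1$, and hence $|p^*(z)-1|\le h$. For $z$ in this interval and $t\le T$, (2) and the triangle inequality give

$$J_t(z)\le9\sum_{s=1}^T\mathbb E_z\big[(P_s-1)^2\big]\le9\big(\Delta+h\sqrt T\big)^2 .$$

Lemma 3.2 with $w_t=1$ therefore yields

$$\frac T4\le\Delta\sqrt T\Big(\frac2h+3\Delta+3h\sqrt T\Big).$$

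With $\Delta=xT^{1/4}$, this reads $1/4\le x(11/2+3x)$, which forces $x\ge1/24$. By (2), the regret at the parameter attaining $\Delta$ is at least $\Delta^2/3\ge\sqrt T/12^3$. □

### 3.2 A Matching Upper Bound

BR's policy for the general case alternates between the exploration prices and increasingly long runs at the estimated optimal price.

> **Policy MLE-CYCLE.** In cycle $c=1,2,\dots$:
>
> - Post $\bar p_1,\dots,\bar p_k$, one per period. Let $\widehat{\mathbf Z}(c)$ maximize over $\mathcal Z$ the likelihood of the $kc$ exploration responses seen so far.
> - Post $p^*(\widehat{\mathbf Z}(c))$ for the next $c$ periods.

Here and in Section 4.2, ties between maximizers may be broken by any rule.

**Theorem 3.3** (Square-Root Upper Bound). *Under Assumptions 1 and 2, there is a constant $C_1$, determined by $\mathcal C$ and the exploration prices, such that for all $\mathbf z\in\mathcal Z$ and $T\ge1$,*

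$$\mathrm{Regret}(\mathbf z,\mathcal C,T,\text{MLE-CYCLE})\le C_1\sqrt T .$$

As in BR, it suffices to show that each cycle has bounded cost, and this rests on a mean squared error bound.

**Lemma 3.4** (Estimation Error at Fixed Prices). *Under Assumptions 1 and 2, there is a constant $K_1$ such that $\mathbb E_{\mathbf z}\big[\|\widehat{\mathbf Z}(c)-\mathbf z\|^2\big]\le K_1/c$ for all $\mathbf z\in\mathcal Z$ and $c\ge1$.*

The proof is in Appendix B. Because only $k$ prices are used, the right side of Lemma 2.3 depends on the noise through just $k$ sums, whatever the value of $\mathbf u$. No union bound or chaining over $\mathcal Z$ is needed.

*Proof of Theorem 3.3.* By Lemmas 2.1 and 3.4, the regret in cycle $c$ is at most $kp_{max}+c\cdot KK_1/c$. Cycle $c$ lasts at least $c+1$ periods, so if cycle $m$ has begun by period $T$, then $m(m+1)/2\le T$. Thus at most $\sqrt{2T}$ cycles have begun, and we may take $C_1=\sqrt2\,(kp_{max}+KK_1)$. □

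## 4. The Well-Separated Case

We now suppose that every price is informative, and obtain the order $\log T$ from the same tools.

**Assumption 3** (Separation). The parameter is a scalar, and there is a constant $c_f>0$ with $I(p,z)\ge c_f$ on $\mathcal P\times\mathcal Z$.

BR also assume identifiability at each price, which follows from this condition, and convexity of the negative log-likelihood (their Assumption 4), which we do not need.

### 4.1 A Lower Bound

**Theorem 4.1** (Logarithmic Lower Bound). *Let $\mathcal C_{\mathsf{WellSepLB}}$ be the class with $\mathcal P=[1/3,1/2]$, $\mathcal Z=[2,3]$ and $d(p;z)=1-pz/2$. For every policy $\psi$ and every $T\ge1$, some $z\in\mathcal Z$ satisfies*

$$\mathrm{Regret}(z,\mathcal C_{\mathsf{WellSepLB}},T,\psi)\ge\frac{\log T}{36^2}.$$

BR state this with the larger denominator $405\pi^2$. In this class $d\in[1/4,2/3]$, and

$$p^*(z)=\frac1z,\qquad r(p^*(z);z)-r(p;z)=\frac z2\,(p-p^*(z))^2,\qquad\frac19\le I(p,z)\le\frac13, \tag{3}$$

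so Assumptions 1 and 3 hold.

*Proof of Theorem 4.1.* Let $H=\sum_{t=1}^T1/t\ge\max\{1,\log T\}$. Apply Lemma 3.2 on the whole interval $[2,3]$ with $w_t=1/t$. Since $|dp^*/dz|\ge1/9$, $J_t(z)\le t$ and $\sum_t t^{-2}\le2$, we get

$$\frac H9\le\Delta\big(2\sqrt2+\sqrt H\big)\le4\Delta\sqrt H .$$

By (3), the regret at the parameter attaining $\Delta$ is at least $\Delta^2\ge H/36^2$. □

### 4.2 A Matching Upper Bound

> **Policy MLE-GREEDY.** Post any $p_1\in\mathcal P$ in period $1$. After each period $t$, let $\widehat Z(t)$ maximize over $\mathcal Z$ the likelihood of $Y_1,\dots,Y_t$, and post $P_{t+1}=p^*(\widehat Z(t))$.

**Theorem 4.2** (Logarithmic Upper Bound). *Under Assumptions 1 and 3, there is a constant $C_2$, determined by $\mathcal C$, such that for all $z\in\mathcal Z$ and $T\ge2$,*

$$\mathrm{Regret}(z,\mathcal C,T,\text{MLE-GREEDY})\le C_2\log T .$$

The observations are now dependent, since each price is computed from earlier sales. Lemmas 2.2 and 2.3 already allow for this, and they give the following bound, proved in Appendix C.

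**Lemma 4.3** (Estimation Error at Adaptive Prices). *Under Assumptions 1 and 3, there is a constant $K_2$ such that, under any policy, the maximum likelihood estimate satisfies $\mathbb E_z\big[(\widehat Z(t)-z)^2\big]\le K_2/t$ for all $z\in\mathcal Z$ and $t\ge1$.*

*Proof of Theorem 4.2.* By Lemmas 2.1 and 4.3, the regret is at most

$$p_{max}+KK_2\sum_{t=1}^{T-1}\frac1t\le p_{max}+KK_2(1+\log T).$$

Since $\log T\ge\log2$, the constant terms can be absorbed into $C_2\log T$. □

## 5. Conclusion

All four regret bounds of BR rest on the variance of a weighted sum of the demand noise. In the lower bounds, this variance limits how quickly expected prices can respond to the parameter. In the upper bounds, it limits how far the noise can move the maximum likelihood estimate. The weights in Lemma 3.2 are arbitrary, and it would be interesting to see what other choices give for discounted revenue or drifting demand.

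## A. Proof of Lemma 3.2

Consider the weighted bias $b(z)=\sum_tw_t\,\mathbb E_z[P_t-p^*(z)]$. By Cauchy–Schwarz, $|b|\le\Delta(\sum_tw_t^2)^{1/2}$ throughout $\mathcal Z$. By the mean value theorem, the given interval contains a point $z$ with

$$|b'(z)|\le\frac{2\Delta}h\Big(\sum_tw_t^2\Big)^{1/2}. \tag{4}$$

We now compute $b'(z)$. For a fixed history the prices do not depend on $z$, so (1) gives

$$S_t:=\partial_z\log Q_t^z(Y_1,\dots,Y_t)=\sum_{s\le t}\xi_s\,\frac{\partial_zd(P_s;z)}{d(P_s;z)(1-d(P_s;z))}.$$

By Lemma 2.2, $\mathbb E_z[S_t]=0$ and $\mathbb E_z[S_t^2]=J_t(z)$. Differentiating the finite sum $\mathbb E_z[P_t]$ term by term gives $\mathbb E_z[P_tS_t]$, which equals $\mathbb E_z[(P_t-p^*(z))S_t]$. Therefore

$$\frac{dp^*}{dz}(z)\sum_tw_t=-b'(z)+\sum_t\mathbb E_z\big[(P_t-p^*(z))\,w_tS_t\big].$$

By Cauchy–Schwarz, the last sum is at most $\Delta(\sum_tw_t^2J_t(z))^{1/2}$ in absolute value. Together with (4), this proves the lemma. □

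## B. Proof of Lemma 3.4

We first bound the error $\mathbf e=D(\widehat{\mathbf Z}(c))-D(\mathbf z)$ in the purchase probabilities. Let $N_j$ be the sum of the noise in the $j$th period of cycles $1,\dots,c$, and let $\mathbf N=(N_1,\dots,N_k)$. By Lemma 2.2, $\mathbb E_{\mathbf z}[\|\mathbf N\|^2]\le kc/4$. The function $x\mapsto\log\frac x{1-x}$ is $(1/v)$-Lipschitz on $[d_{min},d_{max}]$. Hence Lemma 2.3, applied to the exploration periods, gives

$$2c\,\|\mathbf e\|^2\le\sum_{j=1}^kN_j\big(\theta(\bar p_j;\widehat{\mathbf Z}(c))-\theta(\bar p_j;\mathbf z)\big)\le\frac{\|\mathbf N\|\,\|\mathbf e\|}v .$$

Thus $\|\mathbf e\|\le\|\mathbf N\|/(2cv)$, and $\mathbb E_{\mathbf z}[\|\mathbf e\|^2]\le k/(16v^2c)$. The lemma follows, with $K_1=k/(16v^2\kappa^2)$, once we find $\kappa>0$ such that

$$\|D(\mathbf u)-D(\mathbf z)\|\ge\kappa\|\mathbf u-\mathbf z\|\qquad\text{for all }\mathbf u,\mathbf z\in\mathcal Z .$$

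Suppose there is no such $\kappa$. Choose $\mathbf u_m\ne\mathbf z_m$ with $\|D(\mathbf u_m)-D(\mathbf z_m)\|/\|\mathbf u_m-\mathbf z_m\|\to0$. By compactness, we may assume that $\mathbf u_m$ and $\mathbf z_m$ converge, and that $\mathbf a_m=(\mathbf u_m-\mathbf z_m)/\|\mathbf u_m-\mathbf z_m\|$ converges to a unit vector $\mathbf a$. The limits of $\mathbf u_m$ and $\mathbf z_m$ have the same image under $D$, so by injectivity they are the same point $\mathbf z_\infty$. Since $\mathcal Z$ is convex and the Jacobian $D'$ is continuous,

$$\mathbf 0=\lim_m\frac{D(\mathbf u_m)-D(\mathbf z_m)}{\|\mathbf u_m-\mathbf z_m\|}=\lim_m\int_0^1D'\big(\mathbf z_m+x(\mathbf u_m-\mathbf z_m)\big)\,\mathbf a_m\,dx=D'(\mathbf z_\infty)\,\mathbf a .$$

Then $\mathbf a^\top\mathbf I(\bar p_j,\mathbf z_\infty)\,\mathbf a=0$ for every $j$, which contradicts Assumption 2. □

## C. Proof of Lemma 4.3

Fix the true parameter $z$, and define $M(u)=\sum_{s\le t}\xi_s\,\theta(P_s;u)$ for $u\in\mathcal Z$. By the fundamental theorem of calculus,

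$$\max_{u\in\mathcal Z}|M'(u)|\le W:=|M'(z)|+\int_{\mathcal Z}|M''(u)|\,du .$$

Assumption 3 gives $(\partial_zd)^2\ge c_fv$ everywhere, so $(d(p;u)-d(p;z))^2\ge c_fv\,(u-z)^2$ by the mean value theorem. Lemma 2.3 now yields

$$2c_fv\,t\,(\widehat Z(t)-z)^2\le M(\widehat Z(t))-M(z)\le W\,|\widehat Z(t)-z|,$$

and hence $|\widehat Z(t)-z|\le W/(2c_fv\,t)$.

Let $\ell$ be the length of $\mathcal Z$, and let $B$ bound $|\partial_z\theta|$ and $|\partial_z^2\theta|$ on $\mathcal P\times\mathcal Z$. For each fixed $u$, Lemma 2.2 shows that $M'(u)$ and $M''(u)$ have second moments at most $B^2t/4$. By Cauchy–Schwarz,

$$\mathbb E_z[W^2]\le(1+\ell)\Big(\mathbb E_z[M'(z)^2]+\int_{\mathcal Z}\mathbb E_z[M''(u)^2]\,du\Big)\le\frac{(1+\ell)^2B^2t}4 .$$

The lemma follows with $K_2=\big((1+\ell)B/(4c_fv)\big)^2$. □
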